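# The price of time parallelism in the inexact constraint preconditioner for weak-constraint 4D-Var

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point formulation of weak-constraint 4D-Var can be preconditioned in parallel by deleting every $k$th model block, which cuts the assimilation window into $m$ segments. We ask what the cuts cost within the inexact constraint preconditioner with exact covariance matrices. Let $\kappa\ge2$ bound the eigenvalues of the Hessian after the usual sequential first-level preconditioning. We (i) find the smallest closed region that contains the preconditioned spectrum for every linear model, observation network and $m$, and (ii) determine the worst-case number of GMRES iterations per digit over problems of all dimensions. This number is of order $\kappa^{(m+1)/4}$ for fixed $m$, and of order $m^\gamma$ with $\gamma=\pi/(4\arcsin\kappa^{-1/2})$ for fixed $\kappa$. For models that are non-expansive in the norms defined by the background and model error covariances, the spectrum lies between two hyperbolic arcs. For these models $O(m)$ iterations per digit suffice, provided that $k$ times the strength of the observations is bounded.

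## 1. Introduction

Variational data assimilation estimates the trajectory of a dynamical system from a prior state, an imperfect model and noisy observations. In weak-constraint 4D-Var, each Gauss–Newton step requires the solution of a large linear system that couples all times in the assimilation window [2]. Fisher and Gürol [5] proposed solving it in saddle point form, using GMRES with an inexact constraint preconditioner. This preconditioner often outperforms block diagonal ones [8, 14], and it remains in use in work on time-parallel software [10].

To apply the preconditioner in parallel, the matrix $L$ that contains the linearised model must be approximated. Tabeart and Pearson [14] introduced an approximation $L_M$ that keeps the model but removes every $k$th block. The window then splits into $m$ segments that can be integrated simultaneously. Their analysis covers the block diagonal preconditioner. They study the inexact constraint preconditioner experimentally, and point out the difficulty of analysing it once $L$ is approximated.

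The existing theory of that preconditioner is of two kinds. With the exact $L$, the eigenvalues lie on a vertical line through $1$ [4, 6]. For a general approximation, they lie in a disc about $1$ whose radius depends on the error in the constraint block [1]. Such a disc gives no convergence guarantee once it contains the origin. The bounds for approximate models in [7, 13] concern symmetric positive definite matrices. Lu and Vanzan [11] analyse a related time-parallel Schwarz method for parabolic control, in which the full optimality system is solved on each segment. We know of no earlier GMRES bound for the inexact constraint preconditioner with $L_M$ that avoids a smallness assumption on the neglected terms.

In this paper we ask how many iterations each cut costs. Let $\kappa\ge 2$ bound the eigenvalues of the first-level preconditioned Hessian. Without cuts, the worst case is of order $\kappa^{1/2}$ iterations per digit. Since information crosses one cut per iteration, one might expect $m\kappa^{1/2}$ with $m$ segments. We show that **each cut multiplies the worst case by a further factor of order $\kappa^{1/4}$**, with constants depending on $m$. The worst case is taken over all linear models and observation networks of any dimension. Throughout, the preconditioner uses the exact covariance matrices and arithmetic is exact.

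In Section 2 we reduce the preconditioned system to a matrix polynomial. In Section 3 we bound its eigenvalues, and in Section 4 we show that the bounds are sharp. Section 5 contains upper and lower bounds for GMRES, which match in order when either $m$ or $\kappa$ is fixed. In Section 6 we obtain much better bounds, and a rule for choosing $k$, for models that are non-expansive in the covariance norms. Section 7 contains our conclusions.

## 2. Background

### 2.1 The saddle point problem and its preconditioner

For times $t=0,\dots,N$, let $Q_t$ and $R_t$ be symmetric positive definite covariance matrices, where $Q_0=B$ is the background error covariance. Let $H_t$ and $M_t$ be the real linearised observation and model operators. Set
$$D=\operatorname{blkdiag}(Q_t),\qquad R=\operatorname{blkdiag}(R_t),\qquad H=\operatorname{blkdiag}(H_t).$$
The block lower bidiagonal matrix $L$ has identity diagonal blocks and sub-diagonal blocks $-M_1,\dots,-M_N$.

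For $1\le k\le N+1$, the matrix $L_M$ is obtained from $L$ by replacing $M_k,M_{2k},\dots$ with zero. Time $t$ belongs to segment $j=\lfloor t/k\rfloor$, and there are $m=\lfloor N/k\rfloor+1$ segments. The saddle point matrix and the preconditioner are
$$
\mathcal A=\begin{pmatrix}D&0&L\\0&R&H\\L^\top&H^\top&0\end{pmatrix},\qquad
\mathcal P_I=\begin{pmatrix}D&0&L_M\\0&R&0\\L_M^\top&0&0\end{pmatrix}.
$$

Write $T=I-\mathcal A\mathcal P_I^{-1}$. The eigenvalues of the preconditioned matrix are the numbers $1-\mu$, where $\mu$ is an eigenvalue of $T$. The $n$th residual $\mathbf r_n$ of full right-preconditioned GMRES minimises $\|p(T)\mathbf r_0\|$ over polynomials $p$ of degree at most $n$ with $p(1)=1$. All norms are Euclidean, and $\top$ denotes transposition without conjugation.

The first-level preconditioned Hessian is $I+F^\top F$, where
$$F=R^{-1/2}HL^{-1}D^{1/2}.$$
In Sections 3–5 we assume only that $\|F\|\le\sigma$ for some $\sigma\ge1$, and we put
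$$
\kappa=1+\sigma^2,\qquad \gamma=\gamma(\sigma)=\frac{\pi}{4\arctan(1/\sigma)}=\frac{\pi}{4\arcsin\kappa^{-1/2}}.
$$
The number $\chi=\max\{\|\mathcal A\|,\|R^{-1}\|,\|L^{-1}\|\}\ge1$ will enter iteration counts only through its logarithm. Unless stated otherwise, $C$ denotes an absolute constant.

### 2.2 Reduction to a matrix polynomial

For $\zeta\in\mathbb C$ define
$$\mathcal A(\zeta)=(1-\zeta)\mathcal P_I+\zeta\mathcal A=(I-\zeta T)\mathcal P_I,\qquad L_\zeta=(1-\zeta)L_M+\zeta L.$$
Let $\Delta$ multiply the components in segment $j$ by $\zeta^j$, in state space or in observation space. Then $L_\zeta=\Delta L\Delta^{-1}$ for $\zeta\neq0$. This is the scaling used in Young's theory of consistently ordered matrices [16].

Partitioned by segments, $F=(F_{jl})$ is block lower triangular. Hence
$$G(\zeta):=\zeta R^{-1/2}HL_\zeta^{-1}D^{1/2}=\big(\zeta^{\,j-l+1}F_{jl}\big)$$
is a polynomial in $\zeta$ that vanishes at $0$. Since $\Delta$ is unitary for $|\zeta|=1$, the maximum principle gives
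$$\|G(\zeta)\|\le|\zeta|\,\|F\|\qquad(|\zeta|\le1).\tag{1}$$

From now on $\zeta=1/\mu$ and $G=G(\zeta)$. We write
$$W(\mu)=\|(I+G^\top G)^{-1}\|,$$
with $W=\infty$ if the matrix is singular. The function $W$ is invariant under $\mu\mapsto\bar\mu$ and $\mu\mapsto-\mu$.

**Lemma 1.** *A number $\mu\ne0$ is an eigenvalue of $T$ if and only if $W(\mu)=\infty$. If $|\mu|\ge e^{-1/m}$, then*
$$\|\mathcal A\,\mathcal A(\zeta)^{-1}\|\le C\chi^C\,(1+W(\mu)).$$
*These statements, and the invertibility of $\mathcal A$ and $\mathcal P_I$, also hold for positive semidefinite $D$.*

*Proof.* Put $Y=\zeta HL_\zeta^{-1}$. The system $\mathcal A(\zeta)(\eta,\nu,x)=(f_1,f_2,f_3)$ is equivalent to
$$
\eta=L_\zeta^{-\top}f_3-Y^\top\nu,\qquad x=L_\zeta^{-1}(f_1-D\eta),
$$
$$
R^{1/2}(I+GG^\top)R^{1/2}\nu=f_2-Yf_1+YDL_\zeta^{-\top}f_3.
$$
Thus $\mathcal A(\zeta)$ is invertible exactly when $I+G^\top G$ is, and in particular for all real $\zeta$. In that case
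$$(I+GG^\top)^{-1}=I-G(I+G^\top G)^{-1}G^\top.$$

The polynomial $L_\zeta^{-1}$ has degree less than $m$ and has norm $\|L^{-1}\|$ on the unit circle. Its norm is therefore at most $e\chi$ for $|\zeta|\le e^{1/m}$. The matrices $D$, $H$ and $R^{-1}$ have norm at most $\chi$, and the estimate follows. ∎

## 3. Bounds on eigenvalues for the inexact constraint preconditioner

We define the region
$$
\mathcal E_\sigma=\big\{\mu\in\mathbb C:\ \sigma\,|\operatorname{Re}\mu|\,(|\mu|^2-1)\le|\operatorname{Im}\mu|\,(\sigma^2-|\mu|^2)\big\}.
$$
With $\vartheta=\arg\mu$, it is equivalently given by
$$
|\mu|^2\le\sigma\,\frac{|\cos\vartheta|+\sigma|\sin\vartheta|}{\sigma|\cos\vartheta|+|\sin\vartheta|}.
$$
It is therefore star-shaped and contains the closed unit disc. Its points satisfy
$$|\mu|\le\sigma,\qquad(\operatorname{Re}\mu)^2\le1+\sigma/2.\tag{2}$$

The region does not meet the open wedge
$$|\arg(\mu-1)|<2\arctan(1/\sigma).\tag{3}$$
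Indeed, if $\mu=x+\mathrm iy$ lies in this wedge, then $x>1$ and
$$|y|(\sigma^2-|\mu|^2)\le|y|(\sigma^2-1)<2\sigma(x-1)\le\sigma x(|\mu|^2-1).$$

**Theorem 1.** *Suppose $\|F\|\le\sigma$ with $\sigma\ge1$. Every eigenvalue $\mu$ of $T$ lies in $\mathcal E_\sigma$, and every non-zero eigenvalue satisfies $|\arg(\pm\mu)|\ge\pi/(2m)$. More precisely,*
$$W(\mu)\le\frac1{\cos(m\arg\mu)}\qquad\text{if }|\arg\mu|<\frac{\pi}{2m},\tag{4}$$
$$W(\mu)\le\frac1{(\sigma'-\sigma)\,|\zeta|\,|\operatorname{Im}\zeta|}\qquad\text{if }\sigma'>\sigma\text{ and }\mu\notin\mathcal E_{\sigma'}\cup\mathbb R.\tag{5}$$

*Proof.* Let $\vartheta=\arg\mu$, and let $U$ multiply segment $j$ by $e^{-\mathrm ij\vartheta}$. Then $G=e^{-\mathrm i\vartheta}UG_0U^{-1}$, where $G_0=G(|\zeta|)$ is real. Hence
$$e^{\mathrm im\vartheta}\,U(I+G^\top G)U=e^{\mathrm im\vartheta}U^2+G_0^\top e^{\mathrm i(m-2)\vartheta}U^2G_0.$$
The two diagonal matrices on the right have all their phases in $[-m|\vartheta|,m|\vartheta|]$. For $m|\vartheta|<\pi/2$, the Hermitian part is therefore at least $\cos(m\vartheta)I$. This proves (4).

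For (5), we have $|\zeta|<1$. The matrix $(I+G^\top G)^{-1}$ is the leading block of $(I+J(\zeta))^{-1}$, where
$$J(z)=\begin{pmatrix}0&-G(z)^\top\\G(z)&0\end{pmatrix}.$$
Fix a complex unit vector $v$, and put $\varphi(z)=v^*J(z)v/(\mathrm i\sigma z)$. By (1), this polynomial is bounded by $1$ on the unit disc. It is real on the real axis, because $J$ is real and skew-symmetric there.

The Schwarz–Pick lemma, applied at the two points $\zeta$ and $\bar\zeta$, shows that $\varphi(\zeta)$ belongs to the lens
$$\mathcal L=\big\{w:\ |\operatorname{Im}w|\,(1-|\zeta|^2)\le|\operatorname{Im}\zeta|\,(1-|w|^2)\big\}.$$
This set is convex and contains the disc $|w|\le|\operatorname{Im}\zeta|$. Consequently $\sigma'\mathcal L$ contains the disc of radius $(\sigma'-\sigma)|\operatorname{Im}\zeta|$ about $\sigma\varphi(\zeta)$.

Substitution shows that $\mathrm i\mu\in\sigma'\mathcal L$ if and only if $\mu\in\mathcal E_{\sigma'}$. For $\mu\notin\mathcal E_{\sigma'}$ we obtain
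$$|v^*(I+J(\zeta))v|=|\zeta|\,|\mathrm i\mu-\sigma\varphi(\zeta)|\ge(\sigma'-\sigma)\,|\zeta|\,|\operatorname{Im}\zeta|.$$
As $v$ was arbitrary, (5) follows.

The statements about eigenvalues follow from Lemma 1 and the symmetry of $W$, on letting $\sigma'\downarrow\sigma$. ∎

**Remark 1.** The sector in (4) depends only on the number of segments. In particular, the preconditioned matrix has no real eigenvalue other than $1$, however unstable the model or ill-conditioned the covariances.

## 4. Attainable eigenvalues

### 4.1 Test problems

Let $X=(X_{jl})_{j,l=0}^{m-1}$ be a real lower triangular matrix. We realise it using linear advection on a periodic grid of $N+1$ points. Let every $M_t$ be the cyclic shift $e_l\mapsto e_{l+1}$, and take
$$Q_t=e_0e_0^\top,\qquad R_t=1,\qquad H_{jk}=\sum_{l\le j}X_{jl}\,e_{(j-l)k}^\top.$$
Here $H_{jk}$ is the observation operator at time $t=jk$, and $H_t=0$ at all other times.

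For $t\ge t'$, the $(t,t')$ block of $L^{-1}D^{1/2}$ is $e_{t-t'}e_0^\top$. Thus $F$ is $X$ padded with zero rows and columns, and we may compute $G$ as if $F=X$.

Let $\Lambda=\Lambda(m,\sigma)$ be the set of all eigenvalues of $T$ for these problems with $\|X\|\le\sigma$. It is compact and symmetric about both axes. The covariances can be made positive definite by the perturbation
$$Q_t\to Q_t+\varepsilon I,\qquad R\to\max\{1,\|F_\varepsilon\|^2/\sigma^2\}\,I,\tag{6}$$
where $F_\varepsilon$ is the value of $F$ after the first change. This preserves $\|F\|\le\sigma$, and the data converge to their original values as $\varepsilon\to0$.

Taking $X$ with a single non-zero entry, in position $(0,0)$ or $(m-1,0)$, gives
$$[-\mathrm i\sigma,\mathrm i\sigma]\subset\Lambda,\qquad\{\mu:\mu^{2m}\in[-\sigma^2,0]\}\subset\Lambda.\tag{7}$$

The rays in (7) only reach $|\mu|=\sigma^{1/m}$. The next family follows the edge of the sector out to a distance of order $\sqrt\sigma$.

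**Lemma 2.** *Let $m\ge2$. There is $c=c(m)>0$ such that $\Lambda$ contains a continuous path*
$$\mu(\varrho)=\varrho\,e^{\mathrm i\pi/(2m)}\big(1+O(\varrho/\sqrt\sigma)\big),\qquad0\le\varrho\le c\sqrt\sigma.$$
*The implied constant depends only on $m$.*

*Proof.* Let $0<\varrho\le\sqrt\sigma/2$, and put $\varepsilon=(\varrho+\varrho^2)/\sigma\le2\varrho/\sqrt\sigma$. Give column $j$ a weight $u_j$ and row $j$ a weight $v_j$, where $u_0=v_{m-1}=1$ and all other weights equal $\varepsilon$. Let the non-zero entries of $X$ be
$$X_{j,j-1}=\frac{\varrho^2}{\sqrt{v_ju_{j-1}}}\quad(1\le j\le m-1),\qquad X_{jj}=\frac{\varrho}{\sqrt{v_ju_j}}\quad(1\le j\le m-2).$$
Then $\|X\|\le(\varrho+\varrho^2)/\varepsilon=\sigma$.

In $I+J(\zeta)$, the unknowns belonging to row $0$ and column $m-1$ of $X$ decouple. Order the others as column $0$, row $1$, column $1$, …, row $m-1$, and scale symmetrically by the square roots of the weights. The result is tridiagonal of order $2m-2$, with diagonal $(1,\varepsilon,\dots,\varepsilon,1)$. With $z=\varrho\zeta$, the products of opposite off-diagonal entries are $-z^4,-z^2,-z^4,\dots,-z^4$.

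Its determinant is a polynomial in $(z,\varepsilon)$ that depends only on $m$. At $\varepsilon=0$ two terms survive: the one that pairs all indices, and the one that pairs all except the first and last. Their sum is
$$z^{4m-4}+z^{2m-4}=z^{2m-4}(z^{2m}+1).$$
The simple zero $e^{-\mathrm i\pi/(2m)}$ continues analytically to small $\varepsilon$, and $\mu=\varrho/z$ is the required path. ∎

### 4.2 Toeplitz test problems

Let $Z$ be the $m\times m$ lower shift matrix. For real $a,\alpha,\beta$ with $\beta\ne0$, take
$$X=(\alpha I+\beta Z)(I-aZ)^{-1}.\tag{8}$$
Then $I+G^\top G$ is congruent to
$$\mu^2(\mu I-aZ)^\top(\mu I-aZ)+(\alpha\mu I+\beta Z)^\top(\alpha\mu I+\beta Z).$$
Define
$$q=\mu^2(\mu-a)^2+(\alpha\mu+\beta)^2,\qquad f=a\mu^3-\alpha\beta\mu,\qquad g=a^2\mu^2+\beta^2.$$
The matrix above is tridiagonal with off-diagonal entries $-f$. Its diagonal entries are $q+2f$, except for the last, which is $q+2f-g$. Hence $(\sin j\phi)_{j=1}^m$ is a null vector, and $\mu\ne0$ is an eigenvalue, whenever $\sin\phi\ne0$ and
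$$q+4f\sin^2(\phi/2)=0,\qquad f\sin((m+1)\phi)=g\sin(m\phi).\tag{9}$$

**Lemma 3.** *Every zero $\mu_0$ of $q$ that lies on neither coordinate axis is a limit of eigenvalues of the problems (8) as $m\to\infty$.*

*Proof.* Put $\phi=\xi/m$. As $m\to\infty$, the system (9) converges locally uniformly to $q=0$, $(f-g)\sin\xi=0$. At $\mu_0$ we have $\alpha\mu_0+\beta=\pm\mathrm i\mu_0(\mu_0-a)$, so
$$g-f=\beta(\alpha\mu_0+\beta)-a\mu_0^2(\mu_0-a)=\mu_0(\mu_0-a)(\pm\mathrm i\beta-a\mu_0)\ne0.$$
Thus $(\mu_0,\pi)$ is an isolated zero of the limiting system. An isolated zero of a holomorphic map $\mathbb C^2\to\mathbb C^2$ has positive local degree, so it persists under small perturbations. ∎

The most important case of (8) is
$$X=\sigma'(Z-aI)(I-aZ)^{-1},\qquad|a|<1,\quad0<\sigma'\le\sigma.\tag{10}$$
Here $\|X\|\le\sigma'$, because
$$\|(I-aZ)x\|^2-\|(Z-aI)x\|^2=(1-a^2)(\|x\|^2-\|Zx\|^2)\ge0.$$

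**Proposition 1.** *For $\sigma\ge1$, the eigenvalues of $T$, taken over all $m$ and all problems with $\|F\|\le\sigma$, are dense in $\mathcal E_\sigma$. For each $m$, the angle $\pi/(2m)$ in Theorem 1 cannot be increased.*

*Proof.* By (6) it suffices to use test problems. The rays in (7) prove the second statement, and they become dense in the unit disc as $m\to\infty$.

By symmetry and the polar description of $\mathcal E_\sigma$, it remains to treat $\mu\in\mathcal E_\sigma$ in the open first quadrant with $|\mu|>1$. The inequality defining $\mathcal E_{\sigma'}$ fails for $\sigma'=|\mu|$. It is therefore an equality for some $\sigma'\in(|\mu|,\sigma]$.

For this $\sigma'$, the points $\zeta$ and $-\mathrm i\mu/\sigma'$ of the unit disc give the same value of $\operatorname{Im}w/(1-|w|^2)$. The level sets of this function are the orbits of the maps $w\mapsto(w-a)/(1-aw)$ with $-1<a<1$. Hence
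$$\frac{1-a\mu}{\mu-a}=-\frac{\mathrm i\mu}{\sigma'}$$
for some such $a$. This means that $q(\mu)=0$ for (10), and Lemma 3 applies. ∎

We also need a quantitative version near the corner of $\mathcal E_\sigma$ at $\mu=1$.

**Lemma 4.** *Fix $\sigma\ge1$. There are $A,c>0$ and, for every $m$, a continuous function*
$$\mu(\delta,\sigma')=1+\delta\,\frac{\sigma'+\mathrm i}{\sigma'-\mathrm i}+O\Big(\delta^2+\frac1m\Big),\qquad\frac Am\le\delta\le c,\quad\frac13\le\sigma'\le\sigma,$$
*with values in $\Lambda(m,\sigma)$. All constants depend only on $\sigma$.*

*Proof.* In (10) put $a=1-\delta$. Write $\mu=1+\delta z$, $\varepsilon=1/(m\delta)$ and $\phi=\xi/m=\delta\varepsilon\xi$. Then $\mu-a=\delta(1+z)$ and $1-a\mu=\delta(1-az)$. Dividing the equations (9) by $\delta^2$ and $\delta$, respectively, gives
$$\mu^2(1+z)^2+\sigma'^2(1-az)^2+4f\,\frac{\sin^2(\delta\varepsilon\xi/2)}{\delta^2}=0,$$
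$$\big[\sigma'^2(1-az)-a\mu^2(1+z)\big]\sin\xi=f\,\frac{\sin(\xi+\delta\varepsilon\xi)-\sin\xi}{\delta}.$$
Both equations are analytic in $(z,\xi,\delta,\varepsilon,\sigma')$.

At $\delta=\varepsilon=0$, the first has the simple root $z=(\sigma'+\mathrm i)/(\sigma'-\mathrm i)$. At this root, the square bracket equals $-2\mathrm i\sigma'\ne0$. With $\xi=\pi$, the Jacobian with respect to $(z,\xi)$ is thus triangular and invertible. The implicit function theorem gives a continuous solution with error $O(\delta+\varepsilon)$, uniformly on the compact range of $\sigma'$. ∎

## 5. Convergence of GMRES

### 5.1 Upper bounds

Eigenvalues alone do not bound GMRES residuals, so we use the estimates on $W$. For a hyperbolic domain $\Omega$ in the Riemann sphere, let $\tau_\Omega(x,y)$ be the exponential of the hyperbolic distance, with curvature $-1$, between $x$ and $y$. This quantity is conformally invariant, does not increase when $\Omega$ grows, and satisfies $\tau_\Omega(x,z)\le\tau_\Omega(x,y)\,\tau_\Omega(y,z)$.

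For real $y>x>c$ and for $b>0$,
$$\tau_{\{\operatorname{Re}\mu>c\}}(x,y)=\frac{y-c}{x-c},\qquad\tau_{\{|\mu|>b\}}(2b,\infty)=3.\tag{11}$$
For $m<m'\le2m$, define the truncated sector
$$\Sigma=\{|\mu|>e^{-1/m},\ |\arg\mu|<\pi/(2m')\}.$$
Its image under $\mu\mapsto\mu^{m'}$ contains the half-plane $\operatorname{Re}w>1/2$. Therefore
$$\tau_\Sigma(1,x)\le2x^{m'}\quad(x\ge1),\qquad\tau_\Sigma(1,1+1/m)\le15.\tag{12}$$

The next lemma uses the Euler summation idea of Niethammer and Varga [12].

**Lemma 5.** *Let $\Omega\subset\{|\mu|>e^{-1/m}\}$ be a domain containing $1$ and $\infty$. If $W\le K$ on $\Omega$ and $\tau_\Omega(1,\infty)\le\tau$, then*
$$\|\mathbf r_n\|\le C\chi^CK\tau\,e^{-2n/\tau}\|\mathbf r_0\|.$$

*Proof.* Choose a covering map $\psi$ from the unit disc onto $\{1/\mu:\mu\in\Omega\}$ with $\psi(0)=0$ and $\psi(z_0)=1$, where $0<z_0\le(\tau-1)/(\tau+1)$. Since $\psi(0)=0$,
$$\mathcal A\,\mathcal A(\psi(z))^{-1}=(I-T)(I-\psi(z)T)^{-1}=\sum_{l\ge0}(I-T)q_l(T)\,z^l$$
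for polynomials $q_l$ of degree at most $l$.

We have $K\ge W(\infty)=1$. By Lemma 1 and Cauchy's estimate, every coefficient has norm at most $C\chi^CK$. At $z=z_0$ the series sums to $I$. Hence
$$p(T)=I-\sum_{l<n}(I-T)q_l(T)\,z_0^l$$
has norm at most $C\chi^CKz_0^n/(1-z_0)$. The polynomial $p$ has degree at most $n$ and satisfies $p(1)=1$. Finally, $z_0\le e^{-2/\tau}$ and $1/(1-z_0)\le\tau$. ∎

**Theorem 2.** *Suppose $\|F\|\le\sigma$ with $\sigma\ge1$, and put*
$$\tau_+=\min\Big\{2\,(9\sqrt\sigma)^{m+1},\ 45\,(4\sigma m)^{(1+1/m)\gamma}\Big\}.$$
*Then, for every initial residual and every $n$,*
$$\|\mathbf r_n\|\le C\chi^Cm^2\sigma\,\tau_+\,e^{-2n/\tau_+}\|\mathbf r_0\|.$$

*Proof.* Take $m'=m(1+1/\sigma)$ and $\sigma'=\sigma(1+1/m)\le2\sigma$. Let $\Omega$ be the union of $\Sigma$ and the complement of $\mathcal E_{\sigma'}$ in the sphere.

For $|\mu|\ge2\sigma$, (1) gives $W\le4/3$. On $\pm\Sigma$, (4) gives $W\le1/\sin(\pi/(2\sigma+2))\le\sigma+1$. At all other points of $\Omega$ we have $|\zeta|>1/(2\sigma)$ and $|\operatorname{Im}\zeta|\ge|\zeta|/(2m)$, so (5) gives $W\le8m^2\sigma$. We may thus take $K=8m^2\sigma$.

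We estimate $\tau_\Omega(1,\infty)$ in two ways. By (2), $\Omega$ contains $\{\operatorname{Re}\mu>\sqrt{2\sigma}\}$ and $\{|\mu|>2\sigma\}$. Passing through the points $3\sqrt\sigma$ and $4\sigma$, and using (11) and (12), we obtain
$$\tau_\Omega(1,\infty)\le2(3\sqrt\sigma)^{m'}\cdot3\sqrt\sigma\cdot3\le2(9\sqrt\sigma)^{m+1}.$$
The last step uses $(3\sqrt\sigma)^{1/\sigma}\le3$.

Alternatively, $\Omega$ contains the wedge (3) for $\sigma'$, which $\mu\mapsto(\mu-1)^{\gamma(\sigma')}$ maps onto the right half-plane. Passing through $1+1/m$ and $4\sigma$ gives
$$\tau_\Omega(1,\infty)\le15\cdot(4\sigma m)^{\gamma(\sigma')}\cdot3.$$
By concavity of $\arctan$, we have $\gamma(\sigma')\le(1+1/m)\gamma(\sigma)$. Lemma 5 completes the proof. ∎

### 5.2 Lower bounds

We now show that polynomials of low degree with $p(1)=1$ cannot be small on $\Lambda$, following the potential-theoretic approach to Krylov methods [3].

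We use Tsuji's inequality [15, Theorem III.67]. Let $V$ be a domain in the disc $|\mu-\mu_*|<r_2$. Let $\Theta(r)$ be the angular measure of $V\cap\{|\mu-\mu_*|=r\}$, taken as infinite if the whole circle lies in $V$. Suppose that $u$ is continuous on $\overline V$ and subharmonic in $V$, that $0\le u\le u_{\max}$, and that $u=0$ on the part of $\partial V$ inside the disc. Then, for $\mu\in V$ with $|\mu-\mu_*|\le r_1\le r_2/4$,
$$u(\mu)\le C\,u_{\max}\exp\Big(-\pi\int_{2r_1}^{r_2/2}\frac{dr}{r\,\Theta(r)}\Big).$$
In particular, if $\Theta(r)\le2\theta+A'(r_1/r+r/r_2)$ on the range of integration, then
$$u(\mu)\le C(\theta,A')\,u_{\max}\,(r_1/r_2)^{\pi/(2\theta)}.\tag{13}$$

**Lemma 6.** *There are positive constants $c_m$, depending only on $m$, and $c'_\sigma$, depending only on $\sigma$, with the following property. If*
$$\tau_-=\max\{c_m\,\sigma^{(m+1)/2},\ c'_\sigma\,m^\gamma\},$$
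*then every complex polynomial $p$ of degree at most $n$ satisfies*
$$|p(1)|\le e^{n/\tau_-}\max_{\Lambda(m,\sigma)}|p|.$$

*Proof.* Assume $n\ge1$ and $\max_\Lambda|p|=1$, and let $u=n^{-1}\log^+|p|$. This function is continuous and subharmonic, and it vanishes on $\Lambda$. The Bernstein–Walsh inequality for the segment in (7) gives
$$u(\mu)\le\operatorname{arsinh}(|\mu|/\sigma)\le|\mu|/\sigma.\tag{14}$$
This settles $m=1$. After decreasing the constants, it also lets us assume that $\sigma$ is large in terms of $m$ for the first bound, and that $m$ is large in terms of $\sigma$ for the second.

In each case we choose a disc $|\mu-\mu_*|<r_2$ containing $1$, and a path $\Gamma\subset\Lambda$. The path starts at $0$, continues in the open upper half-plane, and ends outside the disc. Let $V$ be the component containing $1$ of the disc with $\Gamma$ and its mirror image removed.

Join the ends of the two paths by the circular arc about $\mu_*$ that passes to the right of the disc. The resulting closed curve winds once around $1$, and hence around every point of $V$. A point that can be joined to infinity without meeting the curve is therefore not in $V$.

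*First bound.* Take $\mu_*=0$, $r_1=1$, and let $r_2$ be a small multiple of $\sqrt\sigma$. Let $\Gamma$ be the path of Lemma 2 for $\varrho\le2r_2$. Constants here depend on $m$.

On $\Gamma$ we have $\arg\mu=\pi/(2m)+O(|\mu|/r_2)$. Points of the disc with larger $|\arg\mu|$ can be joined along a circle to the negative real axis, and from there to infinity. Hence $\Theta(r)\le\pi/m+O(r/r_2)$. By (13) and (14),
$$u(1)=O\big((r_2/\sigma)\,r_2^{-m}\big)=O\big(\sigma^{-(m+1)/2}\big).$$

*Second bound.* Take $\mu_*=1$, let $r_2$ be a small constant, and put $\theta=2\arctan(1/\sigma)\le\pi/2$. Constants here depend on $\sigma$.

Apply Lemma 4 with $\delta=A/m$, increasing $A$ if necessary. As $\sigma'$ runs from $1/3$ to $1/2$, the number $(\sigma'+\mathrm i)/(\sigma'-\mathrm i)$ runs from $(-4+3\mathrm i)/5$ to $(-3+4\mathrm i)/5$. For large $A$ and $m$, the point $\mu(\delta,\sigma')$ then stays in the unit disc. Its argument is $O(1/m)$ and changes by more than $\pi/m$, so it crosses one of the rays in (7).

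The path $\Gamma$ follows that ray from $0$ to the crossing point. It then follows $\mu(A/m,\sigma')$ as $\sigma'$ increases to $\sigma$, and finally follows $\mu(\delta,\sigma)$ as $\delta$ increases to $2r_2$.

Let $r_1$ be a large multiple of $1/m$. At a point of $\Gamma$ with $|\mu-1|=r\ge r_1$, the angle $\arg(\mu-1)$ is either $\pi-O(r_1/r)$ or $\theta+O(r+r_1/r)$. Points at intermediate angles can be joined along a circle to the ray $\arg(\mu-1)=3\pi/4$, and from there to infinity. Hence $\Theta(r)\le2\theta+O(r+r_1/r)$. By (14) we may take $u_{\max}=2$, and (13) gives
$$u(1)=O\big(m^{-\pi/(2\theta)}\big)=O(m^{-\gamma}).\qquad∎$$

**Theorem 3.** *For every $N$, $k$, $\sigma\ge1$ and $n$, there are a problem with $\|F\|\le\sigma$ and $\chi\le N+\sigma+4$, and a real initial residual $\mathbf r_0\ne0$, such that*
$$\|\mathbf r_n\|\ge\tfrac12\,e^{-n/\tau_-}\|\mathbf r_0\|.$$
*The covariances can be taken positive definite and independent of time, and the model can be a fixed permutation matrix. The state dimension depends on $n$.*

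*Proof.* We adapt the duality argument familiar from normal matrices [9]. By Lemma 6 and the Hahn–Banach and Carathéodory theorems, there are finitely many $\mu_l\in\Lambda$ and $w_l\in\mathbb C$ such that
$$p(1)=\sum_lw_l\,p(\mu_l)\quad(\deg p\le n),\qquad\sum_l|w_l|\le e^{n/\tau_-}.$$

For each $l$, choose a test problem for which $T$ has a unit eigenvector $v_l$ with eigenvalue $\mu_l$. Form the direct sum of two copies of each problem. Let the corresponding components of $\mathbf r_0$ be $|w_l|^{1/2}\operatorname{Re}v_l$ and $|w_l|^{1/2}\operatorname{Im}v_l$.

The GMRES polynomial $p$ is real, so
$$\|\mathbf r_0\|^2=\sum_l|w_l|,\qquad\|\mathbf r_n\|^2=\sum_l|w_l|\,|p(\mu_l)|^2.$$
The Cauchy–Schwarz inequality gives $1=p(1)\le\|\mathbf r_0\|\,\|\mathbf r_n\|$. Therefore
$$\|\mathbf r_n\|/\|\mathbf r_0\|\ge\|\mathbf r_0\|^{-2}\ge e^{-n/\tau_-}.$$

Since $\mathbf r_n\ne0$, the vectors $(I-T)^j\mathbf r_0$ with $1\le j\le n$ are linearly independent. The distance $\|\mathbf r_n\|$ from $\mathbf r_0$ to their span is thus continuous in the data. For small $\varepsilon$, the perturbation (6) loses at most a factor of two. Finally, $\|\mathcal A\|\le4+\sigma$, $\|R^{-1}\|\le1$ and $\|L^{-1}\|\le N+1$. ∎

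**Remark 2.** Theorems 2 and 3 match in both regimes:
$$\tau_-\asymp\tau_+\asymp\kappa^{(m+1)/4}\ \ (m\text{ fixed}),\qquad\tau_-\asymp\tau_+\asymp m^\gamma\ \ (\kappa\text{ fixed}).$$
A relative residual of $\epsilon$ is always reached within $O(\tau_+\log(\chi m\sigma\tau_+/\epsilon))$ iterations, and may require $\tau_-\log(1/(2\epsilon))$. The exponent $\gamma$ equals $1$ for $\kappa=2$ and $3/2$ for $\kappa=4$, and is about $7.8$ for $\kappa=100$.

**Remark 3.** If the bound on $\chi$ is dropped, Theorem 3 also holds with a zero initial guess and a right-hand side $(\mathbf b,\mathbf d,0)$ of the form arising in 4D-Var.

To see this, let $(\eta,\nu,x)$ be a null vector of the symmetric matrix $\mathcal A-(1-\mu_l)\mathcal P_I$ with $\|(\eta,\nu)\|=1$. Multiplying $D$ and $R$ by $\delta>0$ leaves $F$ unchanged and makes $z=(\eta,\nu,\delta x)$ a null vector, so $z^\top T=\mu_lz^\top$. For $v_l=(\bar\eta,\bar\nu,0)$ we then have $\|p(T)v_l\|\ge|p(\mu_l)|/\|z\|$. Since $\|z\|\to1$ as $\delta\to0$, the same proof applies.

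## 6. Non-expansive models

The examples of Theorem 3 have $\|M_t\|=1$, so the Euclidean condition used in [14, Proposition 2] does not by itself prevent slow convergence here. We instead impose it in the norms defined by the covariances:
$$\|Q_t^{-1/2}M_tQ_{t-1}^{1/2}\|\le1\qquad(1\le t\le N).\tag{15}$$
For $t=1$ this also restricts $B$. When $D=I$ the two conditions coincide. We measure the strength of the observations by
$$\rho=\max_t\|R_t^{-1/2}H_tQ_t^{1/2}\|.$$

**Theorem 4.** *Suppose that (15) holds.*

*(a) Every eigenvalue $\mu$ of $T$ satisfies $|\mu|\le1+k\rho$ and lies in*
$$\mathcal H=\{\mu:\ \operatorname{Re}(\mu^2)\le|\operatorname{Re}\mu|\}.$$

*(b) With $\tau=720\,m(1+k\rho)^2$, we have*
$$\|\mathbf r_n\|\le C\chi^C(N+1)^2\tau^2\,e^{-2n/\tau}\|\mathbf r_0\|.$$

*(c) Taken over all $N$, $k$ and $\rho$, the eigenvalues of such problems are dense in $\mathcal H$.*

*Proof.* A block diagonal scaling, which does not change $G$, lets us assume $D=I$, $R=I$, $\|M_t\|\le1$ and $\|H\|\le\rho$ when estimating $W$.

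(a) Partition $L^{-1}$ by segments. Each of its block diagonals has norm at most $k$, so $\|L_\zeta^{-1}\|\le k/(1-|\zeta|)$ for $|\zeta|<1$. Hence
$$\|G\|\le\frac{k\rho}{|\mu|-1}\qquad(|\mu|>1),\tag{16}$$
which gives the bound on $|\mu|$.

Now let $\mu\notin\mathcal H$. By symmetry and (4), we may assume that $\vartheta=\arg\mu$ satisfies
$$0<\vartheta<\pi/4,\qquad|\zeta|\cos\vartheta<\cos2\vartheta.\tag{17}$$
We have $I+G^\top G=L_\zeta^{-\top}S_\zeta L_\zeta^{-1}$, where $S_\zeta=L_\zeta^\top L_\zeta+\zeta^2H^\top H$. We construct a unitary diagonal matrix $\Phi$ for which $\Phi S_\zeta$ has positive definite Hermitian part.

Put $h=(\tan2\vartheta-\tan\vartheta)/k$. For $0\le l\le k$ define
$$y_l=\tan\vartheta+lh,\quad\phi_l=\arctan y_l,\quad c_l=-\mathrm ie^{2\mathrm i\phi_l},\quad\omega_l=e^{-\mathrm i\phi_l}\cos\phi_l.$$
At time $t$, write $l=1+(t\bmod k)$, and let $\Phi$ multiply by $c_l$. Since
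$$\operatorname{Re}(c_l\zeta^2)=|\zeta|^2\sin(2\phi_l-2\vartheta)\ge0,$$
the observation term contributes a positive semidefinite Hermitian part.

For a complex vector $x$, write $(L_\zeta x)_t=x_t-u_t$. Thus $u_0=0$, $u_t=\zeta M_tx_{t-1}$ at a cut, and $u_t=M_tx_{t-1}$ elsewhere. Because $c_k\zeta=c_0\bar\zeta$,
$$x^*\Phi L_\zeta^\top L_\zeta x=\sum_t(c_lx_t^*-c_{l-1}u_t^*)(x_t-u_t).$$
Set $x_t'=\omega_lx_t$ and $u_t'=\omega_{l-1}u_t$. The identities
$$\operatorname{Re}c_l=2y_l|\omega_l|^2,\qquad c_l+\bar c_{l-1}=2(y_l+y_{l-1})\,\bar\omega_l\omega_{l-1}$$
show that the real part of the $t$th term is
$$(y_l+y_{l-1})\|x_t'-u_t'\|^2+h\big(\|x_t'\|^2-\|u_t'\|^2\big).$$

We have $\|u_t'\|\le\|x_{t-1}'\|$ for all $t\ge1$, where at a cut we use (17). The terms multiplied by $h$ therefore have a non-negative sum. The same inequality gives $\|x_t'\|\le\sum_{t'\le t}\|x'_{t'}-u'_{t'}\|$, and so $\|x'\|\le(N+1)\|x'-u'\|$. Consequently
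$$\operatorname{Re}\,x^*\Phi S_\zeta x\ge\frac{2\tan\vartheta\,\cos^22\vartheta}{(N+1)^2}\|x\|^2\ge\frac{|\zeta|^2\sin2\vartheta}{(N+1)^2}\|x\|^2.$$
Since $\|L_\zeta\|\le2$, we conclude that
$$W(\mu)\le\frac{4(N+1)^2|\mu|^2}{\sin2\vartheta}<\infty.\tag{18}$$

(b) Put $b=2(1+k\rho)$ and $m'=2m$. Let $\Omega$ be the union of $\Sigma$, $\{|\mu|>b\}$ and
$$\mathcal U=\{\operatorname{Re}\mu>1,\ \operatorname{Re}(\mu^2)>\operatorname{Re}\mu\}.$$
By (4), (16) and (18), we have $W\le4(N+1)^2b^2m$ on $\Omega$.

The map $\mu\mapsto\mu^2-\mu$ takes $\mathcal U$ conformally onto the right half-plane. Passing through $1+1/m$ and $2b$ gives
$$\tau_\Omega(1,\infty)\le15\cdot4b^2m\cdot3=\tau,$$
and Lemma 5 applies.

(c) Take a scalar state and unit covariances. Let $M_t=a\in(0,1]$ at the cuts and $M_t=1$ elsewhere. Let $H_t=\eta$ at the first time of each segment and $H_t=0$ elsewhere.

Fix $m$, put $\eta=\beta/(a\sqrt k)$, and let $k\to\infty$. Apart from zero rows and columns, $F$ consists of one copy of $\eta(I-aZ)^{-1}$ and $k-1$ copies of $\eta aZ(I-aZ)^{-1}$. Hence $\det(I+GG^\top)$ converges to the corresponding polynomial for (8) with $\alpha=0$.

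If $\mu$ is in the open first quadrant with $0<\operatorname{Re}(\mu^2)<\operatorname{Re}\mu$, choose $a=\operatorname{Re}(\mu^2)/\operatorname{Re}\mu$. Then $\mu(\mu-a)=\mathrm i\beta$ for a real $\beta\ne0$, so $q(\mu)=0$. By Hurwitz's theorem and Lemma 3, $\mu$ is a limit of eigenvalues.

If $\operatorname{Re}(\mu^2)<0$, take $N=k$ and retain only the observation at time $k$. The eigenvalue equation becomes
$$\mu^4+\eta^2\mu^2+k\eta^2a^2=0.$$
It holds when $\eta^2=-2\operatorname{Re}(\mu^2)$ and $k\eta^2a^2=|\mu|^4$, which is possible for large $k$. These two sets of points and their reflections are dense in $\mathcal H$. ∎

**Remark 4.** Suppose that (15) holds and $1/N\le\rho\le1$. The choice $k=\lceil1/\rho\rceil$ then gives $O(N\rho)$ iterations per digit.

The exact, sequential $L$ does no better in the worst case over this class. For $m=1$, scalar problems with unit covariances, $M_t=1$ and $H_t\equiv\rho'\in[0,\rho]$ have eigenvalues filling an imaginary segment of half-length $\rho\|L^{-1}\|\ge\rho(N+1)/2$. The proof of Theorem 3, using only (14) for this segment, gives a lower bound of order $N\rho$. Thus the window can be cut into about $N\rho$ segments without changing the order of the worst-case rate.

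## 7. Conclusions

We analysed the inexact constraint preconditioner with exact covariances and the time-parallel model approximation $L_M$. Our findings are as follows.

- For arbitrary linear models with $\|F\|\le\sigma$ and $\sigma\ge1$, the preconditioned eigenvalues lie in $1-\mathcal E_\sigma$. No smaller closed region works for all $m$.
- With $\kappa=1+\sigma^2$, the worst-case number of GMRES iterations per digit is of order $\kappa^{(m+1)/4}$ for fixed $m$, and of order $m^{\gamma}$ for fixed $\kappa$.
- Under the non-expansiveness condition (15), $O(m(1+k\rho)^2)$ iterations per digit suffice. This supports choosing $k$ near $1/\rho$ when $1/N\le\rho\le1$.

The lower bounds use highly anisotropic covariances and specially constructed observation networks, so they are consistent with the good performance reported in [14]. We have not carried out numerical experiments, and we do not claim that the exponent $2$ in Theorem 4(b) is optimal. Extending the analysis to approximate observation error covariances remains open.
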